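# Minimax-Optimal Counterfactual Annotation for Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) can be made more accurate by buying annotations of actions that the logs do not contain. Xiang, Eshragh, Li, and Wang cast this purchase as an integer program. They bound the excess mean squared error (MSE) of a plan chosen from estimated source profiles, but the bound grows with the worst source's bias and contains an uncontrolled optimization error. We remove both limitations. Under their hypotheses, we prove a stronger bound that stays finite as the worst bias grows. We then determine the exact minimax ratio to the oracle MSE when profile errors are measured against each source's noise. An explicit inflation of the estimated variances attains this ratio, while plug-in allocation does not. The resulting pilot sample complexity is optimal up to universal constants. Finally, we give a fully polynomial approximation scheme when either the number of sources or their bias-to-noise ratio is bounded. With both unrestricted, constant-factor approximation is NP-hard.

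## 1 Introduction

Logged data say little about actions that the logging policy rarely took. Experts and language models can annotate those actions, and a doubly robust estimator remains unbiased even when the annotations are wrong [2]. Poor annotations still raise its variance, so the purchase has to be planned.

Xiang et al. [1] formulate this planning problem for several sources with different costs, biases, and variances. Their end-to-end guarantee [1, Theorem 2] is

$$
N\big[\operatorname{MSE}(\widehat{\mathbf n})-\operatorname{MSE}(\mathbf n^\star)\big]\le 2A_1\delta_\varepsilon(2\beta_{\max}+\delta_\varepsilon)+2A_2\delta_\Delta+\xi_{\rm alg}. \tag{1}
$$

Here $\delta_\varepsilon,\delta_\Delta$ are profile-estimation errors, $A_1,A_2$ are sensitivity constants, $\beta_{\max}$ is the largest bias, and $\xi_{\rm alg}$ is the solver's suboptimality.

Two questions remain. The first is how much must be lost to estimation: bound (1) deteriorates when a useless source is added, and it has no matching lower bound. The second is whether $\xi_{\rm alg}$ can be made small efficiently: the majorization-minimization (MM) method of [1] descends but need not approach the optimum. We answer both questions.

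**(I) Optimal guarantees under estimated profiles.** Theorem 1 strengthens (1) with no new assumptions. Theorem 2, our main result, identifies the best possible ratio to the oracle, including its constant, and a rule that attains it.

**(II) Optimal pilot size.** Theorem 3 gives matching upper and lower bounds on the number of pilot annotations needed. They involve neither the biases nor the importance weights.

**(III) Global optimization.** Theorem 4 computes a $(1+\gamma)$-optimal allocation that satisfies every constraint exactly. Theorem 5 gives the corresponding hardness results, and Proposition 2 shows that MM can lose an unbounded factor.

## 2 Related Work

Counterfactual annotations for OPE were studied by Tang and Wiens [3]. Mandyam et al. [2] placed them in the reward model of the doubly robust estimator [4]. The allocation problem, its MSE formula, and the local annotation regimes come from [1]. To our knowledge, the guarantees of [1] are the best previously available for this problem.

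A second line of work allocates labeling budgets for other estimators [5, 6]. Lee et al. [7] obtain instance-optimal rates for several unbiased judges, using upward-adjusted variance estimates to stabilize the allocation. Our inflation has a different purpose, since it compensates for uncertainty about bias. Epanomeritakis and Viviano [8] also judge designs by a ratio to an oracle. Their oracle knows a bound on the bias, whereas ours knows the whole profile.

Our proofs use several established ideas. Katoh [9] gave approximation schemes for minimum-variance combinatorial and resource allocation problems. The device of treating the center of a variance as a parameter comes from that literature, and the same identity underlies the surrogate in [1]. We combine it with knapsack rounding [10] and constrained shortest paths [11] to handle many centers, source mixtures, and a shared budget. Averaging optimistic and pessimistic objectives resembles the midpoint rule of robust optimization [12]. The pilot analysis uses median-of-means estimation [13] and a standard change of measure [14].

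## 3 Problem Formulation

We use the model of [1]. Contexts $s\in\mathcal S$ have law $d_0$, actions lie in $\mathcal A$, and both sets are finite. The known behavior policy $\pi_b$ covers the target policy $\pi_e$. For a pair $x=(s,a)$, put $\rho_x=\pi_e(a|s)/\pi_b(a|s)$, with $0/0=0$ throughout, and

$$
\alpha_1(x)=d_0(s)\pi_b(a|s)\rho_x^2,\qquad \alpha_3(x)=(1-\pi_b(a|s))\,\alpha_1(x).
$$

Pair $x$ has $f_x$ factual fitting rewards, with mean $\mu_x$ and variance $v_0(x)$. An annotation from source $k\in\{1,\dots,K\}$ costs $c_k>0$ and has mean $\mu_x+\varepsilon_k(x)$ and variance $v_k(x)=v_0(x)+\Delta_k(x)$. All draws are independent. We call $\theta=(\varepsilon,v)$ the *profile*.

An allocation $\mathbf n$ buys $n_k(x)\in\mathbb Z_{\ge0}$ annotations of $x$ from source $k$. Write $|\mathbf n_x|=\sum_kn_k(x)$, $N_x=f_x+|\mathbf n_x|$, and $N_s=\sum_af_{s,a}$. The feasible set $\mathcal F$ is given by

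$$
\sum_{x,k}c_kn_k(x)\le\kappa,\qquad \sum_a|\mathbf n_{s,a}|\le N_s,\qquad |\mathbf n_{s,a}|\le N_s-f_{s,a}.
$$

Let $L=\max_sN_s\ge1$. This is at most the number of fitting records.

The reward model averages the $N_x$ observations at $x$. Its bias and variance are

$$
B_x=\frac{\sum_kn_k(x)\varepsilon_k(x)}{N_x},\qquad W_x=\frac{f_xv_0(x)+\sum_kn_k(x)v_k(x)}{N_x^2}.
$$

If $N_x=0$, then $W_x=0$ and $B_x$ is a fixed default bias. As in [1], the default bias is the same under the true and estimated profiles.

Define a seminorm by $\|y\|^2=\sum_sd_0(s)\operatorname{Var}_{a\sim\pi_b(\cdot|s)}(\rho_{s,a}y_{s,a})$. By [1, Theorem 1], the doubly robust estimator on $N$ fresh records is unbiased, and

$$
\operatorname{MSE}(\mathbf n)=C_0+\frac{J(\mathbf n)}N,\qquad J=\|B\|^2+V,\qquad V=\sum_x\alpha_3(x)W_x. \tag{2}
$$

Here $NC_0=\operatorname{Var}_{s\sim d_0}\big(\sum_a\pi_e(a|s)\mu_{s,a}\big)+\sum_x\alpha_1(x)v_0(x)\ge0$.

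Let $\mathbf n^\star$ minimize $J$ over $\mathcal F$, with value $J^\star$. We write $\hat B,\hat W,\hat V,\hat J$ for the same quantities under an estimated profile $\hat\theta$.

## 4 Estimated Profiles: Sharp Bounds, Minimax Ratio, and Pilot Size

We first treat the plug-in rule of [1] (§4.1). We then identify a minimax rule (§4.2) and the pilot size it needs (§4.3).

### 4.1 A Sharp Bound for Plug-In Allocation

In (1), $\delta_\varepsilon$ and $\delta_\Delta$ bound $|\hat\varepsilon_k-\varepsilon_k|$ and $|\hat\Delta_k-\Delta_k|$ uniformly, and $v_0$ is known. The number $\beta_{\max}$ bounds all source and default biases in magnitude, and

$$
A_1=\sum_x\alpha_1(x),\qquad A_2=\sum_x\alpha_3(x)\max_{\mathbf n\in\mathcal F}\frac{|\mathbf n_x|}{N_x^2}.
$$

**Theorem 1 (Plug-in allocation).** *Let $\widehat{\mathbf n}\in\mathcal F$ satisfy $\hat J(\widehat{\mathbf n})\le\min_{\mathcal F}\hat J+\xi_{\rm alg}$, and put $E=2A_2\delta_\Delta+\xi_{\rm alg}$. Then*

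$$
J(\widehat{\mathbf n})-J^\star\le E+\min\Big\{A_1\delta_\varepsilon(4\beta_{\max}+\delta_\varepsilon),\ \ 4\delta_\varepsilon\sqrt{A_1(J^\star+E)}+4A_1\delta_\varepsilon^2\Big\}.
$$

*For $E=0$, no deterministic rule improves the second entry by a constant factor on all instances.*

The first entry alone is strictly better than (1) whenever $\delta_\varepsilon>0$. The second replaces the worst bias by the oracle's own error. Since $J^\star\le J(\mathbf 0)$, it stays bounded however biased the sources are. The proof is in Appendix A.2.

### 4.2 The Exact Minimax Ratio

A pilot measures a source's bias to a precision proportional to that source's standard deviation. Accordingly, for $\zeta\ge0$ and $0\le\omega<1$, call $\theta$ *compatible* with $\hat\theta$ if, at every pair,

$$
|\varepsilon_k-\hat\varepsilon_k|\le\zeta\sqrt{\hat v_k}\quad(k\ge1),\qquad |v_k-\hat v_k|\le\omega\hat v_k\quad(k\ge0). \tag{3}
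$$

This also allows error in the factual variances. Set

$$
t=\zeta\sqrt L,\qquad R=R(t,\omega)=\frac{1+2t^2+\sqrt{4t^2(1+t^2)+\omega^2}}{1-\omega}.
$$

Our rule minimizes the *inflated objective*

$$
\tilde J(\mathbf n)=\|\hat B\|^2+(1+t^2)\hat V. \tag{4}
$$

This is the original problem with every estimated variance multiplied by $1+t^2$.

**Theorem 2 (Variance inflation is minimax).** *Fix $L\ge1$, $\zeta\ge0$, and $0\le\omega<1$.*

*(I) Let $\widehat{\mathbf n}\in\mathcal F$ satisfy $\tilde J(\widehat{\mathbf n})\le(1+\gamma)\min_{\mathcal F}\tilde J$. For every compatible $\theta$, we have $J(\widehat{\mathbf n})\le(1+\gamma)RJ^\star$. Equivalently,*

$$
\operatorname{MSE}(\widehat{\mathbf n})-\operatorname{MSE}(\mathbf n^\star)\le\big[(1+\gamma)R-1\big]\frac{J^\star}{N}.
$$

*(II) For each $S\ge2$, there are an instance with $S$ contexts, two actions, and two sources, and an estimate $\hat\theta$, with the following property. Every possibly randomized rule has a compatible $\theta$ under which $\operatorname{MSE}(\widehat{\mathbf n})\ge R\operatorname{MSE}(\mathbf n^\star)>0$ with probability at least $1-1/S$.*

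*(III) For $\omega=0$ and $t>0$, exact minimization of $\hat J$ has worst-case MSE ratio at least $R(t/2,0)^2$, which exceeds $R(t,0)$.*

Thus $R$ is the exact minimax ratio, both for $J$ and for total MSE. It does not depend on biases, costs, or overlap, and the rule does not need to know $\omega$. With known variances,

$$
R(t,0)=\big(t+\sqrt{1+t^2}\big)^2.
$$

This grows like $4t^2$, while the plug-in ratio grows at least like $t^4$. Appendices A.3 and B.1 give the proof.

### 4.3 The Optimal Pilot Size

Suppose an independent pilot supplies $m$ draws from each source at each pair. Assume that the factual moments are known, as in (1). Assume also that every source has fourth central moment at most $\chi v_k(x)^2$, where $\chi\ge3$. For $0<\delta\le1/4$, put

$$
D=K|\mathcal S||\mathcal A|,\qquad \tau=\frac{(L+\chi)\log(D/\delta)}m.
$$

**Theorem 3 (Pilot complexity).** *There are universal constants $c,C>0$ such that the following hold whenever $m\ge C\chi\log(D/\delta)$.*

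*(I) Use the median-of-means profile and the value of $\zeta$ specified in Appendix A.4. With probability at least $1-\delta$, every $(1+\gamma)$-approximate minimizer of (4) satisfies*

$$
J(\widehat{\mathbf n})\le(1+\gamma)\big[1+C(\sqrt\tau+\tau)\big]J^\star.
$$

*(II) Let $K=|\mathcal A|=2$, and fix any $|\mathcal S|\ge4$ and $L\ge1$. Every rule has an instance on which, with probability greater than $\delta$,*

$$
\operatorname{MSE}(\widehat{\mathbf n})\ge\big[1+c(\sqrt\tau+\tau)\big]\operatorname{MSE}(\mathbf n^\star)>0.
$$

*(III) Part (I) remains true when the factual moments are estimated from $m$ pilot rewards per pair, provided that all $f_x\ge1$, all $\Delta_k(x)\ge0$, and the rewards obey the same fourth-moment bound.*

For small $\gamma$, a ratio of $1+\gamma$ therefore requires, and is achieved with,

$$
m=\Theta\big((L+\chi)\,\gamma^{-2}\log(D/\delta)\big)
$$

draws per source and pair in the worst case. The factor $L$ arises because averaging $L$ annotations reduces their noise but leaves their bias intact. Appendices A.4 and B.2 give the proof.

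## 5 Budget-Constrained Allocation with Global Guarantees

The preceding results call for a near-global minimizer. We explain why local methods do not supply one (§5.1), construct one (§5.2), and establish the computational limits (§5.3).

### 5.1 Annotation Value and the Limits of Local Moves

The four regimes of [1, Theorem 4] concern one source and omit the coupling between actions. Both restrictions can be lifted.

Fix an allocation and a pair $x=(s,a)$ with $N_x>0$ and $\alpha_3(x)>0$. Add $j$ annotations at $x$ from a source mixture with average bias $\bar\varepsilon$ and average variance $\bar v$. In terms of the current allocation, put

$$
\lambda=\frac j{N_x+j},\qquad \bar B=\frac{d_0(s)\pi_e(a|s)}{\alpha_3(x)}\sum_{a'\ne a}\pi_e(a'|s)B_{s,a'}.
$$

**Proposition 1 (Regimes of the full objective).** *The objective $J$ changes by $\alpha_3(x)(\mathfrak p\lambda+\mathfrak q\lambda^2)$, where*

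$$
\mathfrak p=2(B_x-\bar B)(\bar\varepsilon-B_x)+\frac{\bar v}{N_x}-2W_x,\qquad \mathfrak q=(\bar\varepsilon-B_x)^2+W_x-\frac{\bar v}{N_x}.
$$

A nonempty batch helps exactly when $\mathfrak p+\mathfrak q\lambda<0$. The signs of $\mathfrak p$ and $\mathfrak p+2\mathfrak q$ determine whether $J$ rises, falls then rises, falls, or rises then falls as the batch grows. Even this exact local information does not ensure a good allocation.

**Proposition 2 (Unbounded loss of MM).** *For each $L\ge2$, there is an instance with one context, two actions, and one source on which $J(\mathbf 0)>\frac L2J^\star$. On it, both greedy methods of [1] return $\mathbf 0$, as does MM with zero or greedy initialization.*

In this instance, two large biases cancel only when they are introduced together. Appendix C.1 proves both propositions.

### 5.2 A Fully Polynomial Approximation Scheme

Let $\Lambda=\max_{x,\,k\ge1}|\varepsilon_k(x)|/\sqrt{v_k(x)}\in[0,\infty]$ be the bias-to-noise ratio of the input profile.

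**Theorem 4 (Approximation scheme).** *Given rational inputs and $0<\gamma\le1$, a deterministic algorithm returns $\widehat{\mathbf n}\in\mathcal F$ with $J(\widehat{\mathbf n})\le(1+\gamma)J^\star$. Its running time is polynomial in the input length, $L$, $1/\gamma$, and $\min\{\Lambda,(L+1)^K\}$.*

The algorithm, given in Appendix C.2, has three steps:

1. Reduce each pair's source mixtures to a short menu.
2. Build a short list of candidate centers for each context's variance term.
3. Choose all centers and menu entries through one budget-constrained shortest path.

Applied to $\hat J$ with nonnegative variance estimates, it gives $\xi_{\rm alg}\le\gamma\min_{\mathcal F}\hat J$ in Theorem 1. Applied to (4), it implements Theorems 2 and 3.

An additive guarantee is available even when $K$ is large and $\Lambda=\infty$. Adding $h>0$ to every source variance raises $J$ by at most $A_2h$ and makes $\Lambda\le\beta_{\max}/\sqrt h$. The scheme then returns $J(\widehat{\mathbf n})\le(1+\gamma)(J^\star+A_2h)$.

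### 5.3 Hardness

**Theorem 5 (Limits of computation).** *Consider instances with one context, two actions, unit costs, and $L$ written in unary.*

*(I) Exact minimization of $J$ is NP-hard, even when $\Lambda\le1$.*

*(II) With $K$ and $\Lambda$ unrestricted, approximating $J^\star$ within any constant factor is NP-hard.*

Unless P = NP, Theorem 4 can therefore be neither made exact nor freed of its last parameter. The proof is in Appendix C.3.

## 6 Conclusion

Multiplying the estimated variances by $1+L\zeta^2$ gives the best possible worst-case ratio to the oracle allocation. This rule has optimal pilot complexity. It can be implemented to any relative accuracy in polynomial time when the number of sources or their bias-to-noise ratio is bounded.

**Limitations and future work.** The lower bounds are worst-case statements about the pooled-average reward model of [1]. They do not exclude savings from reweighting annotations or from distributing pilot draws adaptively. Theorem 3(III) does not cover empty factual cells. We have not optimized the degree of the running time, and we report no experiments.

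## Appendix A: Upper Bounds under Estimated Profiles

### A.1 Properties of the Seminorm

**Lemma 1.** *For every array $y$,*

$$
\|y\|^2\le\sum_x\alpha_1(x)y_x^2,\qquad \|y\|^2\le2\sum_x\alpha_3(x)y_x^2,\qquad \|y\|^2\le\sum_s\Big(\sum_a\sqrt{\alpha_3(s,a)}\,|y_{s,a}|\Big)^2.
$$

*Proof.* Fix $s$, and write $p_a=\pi_b(a|s)$ and $Y_a=\rho_{s,a}y_{s,a}$. The first bound follows from $\operatorname{Var}Y\le\mathbb EY^2$. The second follows from

$$
\operatorname{Var}Y=\sum_{a<a'}p_ap_{a'}(Y_a-Y_{a'})^2\le2\sum_ap_a(1-p_a)Y_a^2.
$$

For the third, expand $Y$ as a linear combination of action indicators. The triangle inequality for standard deviations gives $\sqrt{\operatorname{Var}Y}\le\sum_a\sqrt{p_a(1-p_a)}\,|Y_a|$. In each case, multiply the variance bound by $d_0(s)$ and sum over $s$. ∎

**Lemma 2 (Bias error is controlled by variance).** *Under (3), every $\mathbf n\in\mathcal F$ satisfies $\|B-\hat B\|\le t\sqrt{\hat V}$ and $|V-\hat V|\le\omega\hat V$.*

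*Proof.* At an unannotated pair, $B_x=\hat B_x$. At any other pair, Cauchy–Schwarz gives

$$
|B_x-\hat B_x|\le\frac{\zeta}{N_x}\sum_kn_k(x)\sqrt{\hat v_k(x)}\le\zeta\sqrt{|\mathbf n_x|\hat W_x}.
$$

The third bound of Lemma 1, Cauchy–Schwarz, and the context capacity now yield

$$
\|B-\hat B\|^2\le\zeta^2\sum_s\Big(\sum_a|\mathbf n_{s,a}|\Big)\Big(\sum_a\alpha_3(s,a)\hat W_{s,a}\Big)\le\zeta^2L\hat V.
$$

The second claim holds because $V$ is a nonnegative linear combination of the variances. ∎

### A.2 Proof of Theorem 1

Put $u=\sqrt{A_1}\,\delta_\varepsilon$. Every feasible allocation has $|B_x-\hat B_x|\le\delta_\varepsilon$, so $\|B-\hat B\|\le u$ by Lemma 1. It also has $|V-\hat V|\le A_2\delta_\Delta$.

Let $b=\|B(\widehat{\mathbf n})\|$, $b^\star=\|B(\mathbf n^\star)\|$, and $g(y)=y^2-(y-u)_+^2$. On $[0,\infty)$, the function $g$ is nondecreasing and $g(y)\le2uy$. We have

$$
\hat J(\widehat{\mathbf n})\ge J(\widehat{\mathbf n})-g(b)-A_2\delta_\Delta,\qquad \hat J(\mathbf n^\star)\le J^\star+2ub^\star+u^2+A_2\delta_\Delta.
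$$

Since $\hat J(\widehat{\mathbf n})\le\hat J(\mathbf n^\star)+\xi_{\rm alg}$, it follows that

$$
J(\widehat{\mathbf n})-g(b)\le J^\star+2ub^\star+u^2+E. \tag{5}
$$

Lemma 1 gives $b,b^\star\le\sqrt{A_1}\,\beta_{\max}$, which proves the first entry.

For the second entry, substitute $b\le\sqrt{J(\widehat{\mathbf n})}$ and $b^\star\le\sqrt{J^\star+E}$ into (5):

$$
\Big(\sqrt{J(\widehat{\mathbf n})}-u\Big)_+^2\le\big(\sqrt{J^\star+E}+u\big)^2.
$$

Thus $\sqrt{J(\widehat{\mathbf n})}\le\sqrt{J^\star+E}+2u$, and squaring gives the claim.

For sharpness, take one context with $\pi_b=(p,1-p)$, $\pi_e=(1,0)$, and $f=(0,1)$. Use two noiseless unit-cost sources and budget $1$. Their biases at the first action are $\beta\ge0$ and $\beta+2\delta_\varepsilon$ in an unknown order, and both are estimated as $\beta+\delta_\varepsilon$. Set the default bias to $\beta+2\delta_\varepsilon$.

Then $J^\star=\alpha_3\beta^2$ and $u^2=\alpha_1\delta_\varepsilon^2$. For one of the two orders, a deterministic rule has excess

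$$
\alpha_3(4\beta\delta_\varepsilon+4\delta_\varepsilon^2)\ge(1-p)\big(4u\sqrt{J^\star}+4u^2\big).
$$

Let $p\to0$. ∎

### A.3 Proof of Theorem 2(I)

If $t=\omega=0$, then $\tilde J=J$ and $R=1$. Otherwise $R>1$. Define

$$
Q_\pm(b,w)=(b\pm tw)^2+(1\pm\omega)w^2,\qquad Q(b,w)=\tfrac12(Q_++Q_-)=b^2+(1+t^2)w^2.
$$

Expanding gives

$$
RQ_--Q_+=(R-1)b^2-2t(R+1)bw+\big[R(1-\omega+t^2)-(1+\omega+t^2)\big]w^2.
$$

This quadratic form has determinant $(1-\omega)R^2-(2+4t^2)R+(1+\omega)$, which vanishes by the definition of $R$. Hence

$$
RQ_--Q_+=(R-1)(b-rw)^2,\qquad r=t\,\frac{R+1}{R-1}. \tag{6}
$$

In particular, $Q_+\le RQ_-$. Combined with $Q_++Q_-=2Q$, this yields

$$
Q_+\le\frac{2R}{R+1}Q,\qquad Q_-\ge\frac2{R+1}Q.
$$

Fix $\mathbf n\in\mathcal F$, and set $b=\|\hat B\|$, $w=\sqrt{\hat V}$, and $b'=\max\{b,tw\}$. By Lemma 2,

$$
Q_-(b',w)=(b-tw)_+^2+(1-\omega)w^2\le J(\mathbf n)\le Q_+(b,w).
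$$

Since $Q(b',w)\ge Q(b,w)=\tilde J(\mathbf n)$, we obtain

$$
\frac2{R+1}\tilde J(\mathbf n)\le J(\mathbf n)\le\frac{2R}{R+1}\tilde J(\mathbf n).
$$

Apply the upper bound at $\widehat{\mathbf n}$ and the lower bound at $\mathbf n^\star$:

$$
J(\widehat{\mathbf n})\le\frac{2R}{R+1}(1+\gamma)\tilde J(\mathbf n^\star)\le(1+\gamma)RJ^\star. \qquad∎
$$

### A.4 Proof of Theorem 3(I) and (III)

Let $\ell=\lceil8\log(4D/\delta)\rceil\le17\log(D/\delta)$ and $b=\lfloor m/(2\ell)\rfloor$. For large enough $C$, we have $b\ge m/(4\ell)\ge64\chi$.

For each sampled distribution, form $\ell$ disjoint blocks of $2b$ draws. Estimate its mean by the median of the block means. Estimate its variance $v$ by the median of the block averages of $(g-g')^2/2$, using $b$ disjoint pairs of draws $(g,g')$ in each block.

The variable $(g-g')^2/2$ has mean $v$ and variance $(\mu_4+v^2)/2\le\chi v^2$, where $\mu_4$ is the fourth central moment. By Chebyshev's inequality, a single block satisfies each of

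$$
|\text{mean error}|\le\sqrt{2v/b},\qquad |\hat v-v|\le2v\sqrt{\chi/b} \tag{7}
$$

with probability at least $3/4$. By Hoeffding's inequality, each median violates its bound with probability at most $e^{-\ell/8}$. There are at most $4D$ medians, including the factual ones. All of them therefore satisfy (7) with probability at least $1-\delta$.

On this event, $v\le\frac43\hat v$. Estimate $\varepsilon_k$ by subtracting the known or estimated factual mean from the estimated source mean. The error is at most $2\sqrt{2v_k/b}$ in both cases, since $v_0\le v_k$ in part (III). In part (III), no default bias enters $J$. Consequently, (3) holds with

$$
\zeta^2=\frac{12}b,\qquad \omega=\frac83\sqrt{\frac\chi b}\le\frac13.
$$

The formula for $R$ gives

$$
R-1\le\frac{2\omega+2t+4t^2}{1-\omega}\le3\omega+3t+6t^2.
$$

Finally, $t^2\le48L\ell/m$ and $\omega^2\le29\chi\ell/m$ are both $O(\tau)$. Theorem 2(I) completes the proof. ∎

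## Appendix B: Statistical Lower Bounds

All proofs in this appendix use the following instance.

- There are $S$ equally likely contexts and two actions.
- In each context, $\pi_b=\big(\frac1{L+1},\frac L{L+1}\big)$, $\pi_e=(1,0)$, and $f=(0,L)$.
- Factual rewards are identically zero, so $C_0=0$.
- Source 1 always returns zero and costs $L+1$.
- Source 2 costs $1$. It has bias $\varepsilon_s$ and variance $v_s$ at $(s,1)$, and returns zero at $(s,2)$.
- The budget is $S(L+1)-1$.

Put $q_s=\varepsilon_s^2+v_s/L$. Fix one default bias whose square exceeds every true and estimated $q_s$ under consideration. By (2), $J=\frac LS\sum_s(B_{s,1}^2+W_{s,1})$.

The budget buys at most $S-1$ annotations from source 1. Let $i(\mathbf n)$ be the first context with no such annotation at action 1. Then

$$
J(\mathbf n)\ge\frac LS\,q_{i(\mathbf n)},\qquad J^\star=\frac LS\min_sq_s. \tag{8}
$$

The inequality holds because context $i(\mathbf n)$ uses either the default or at most $L$ draws from source 2. The minimum is attained by buying $L$ such draws in the best context and one source-1 annotation in each of the others.

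### B.1 Proof of Theorem 2(II) and (III)

*Part (II).* If $R=1$, any profile with all $q_s>0$ suffices. Otherwise, take $r$ from (6), and set $\hat\varepsilon_s=r$ and $\hat v_s=L$ for every $s$. All other entries of the profile are estimated exactly. For $j\in\{1,\dots,S\}$, define $\theta^{(j)}$ by

$$
(\varepsilon_s,v_s)=\begin{cases}(r-t,\ (1-\omega)L),&s=j,\\ (r+t,\ (1+\omega)L),&s\ne j.\end{cases}
$$

Each $\theta^{(j)}$ is compatible with $\hat\theta$, because $\zeta\sqrt{\hat v_s}=t$. Under $\theta^{(j)}$, we have $q_j=Q_-(r,1)>0$. For $s\ne j$, identity (6) gives $q_s=Q_+(r,1)=Rq_j$.

The rule's input does not depend on $j$, so some $j$ has $\Pr(i(\widehat{\mathbf n})=j)\le1/S$. By (8), the ratio under $\theta^{(j)}$ is at least $R$ outside this event.

*Part (III).* Let $R'=R(t/2,0)$. Identity (6), applied with $t/2$ in place of $t$, supplies $y$ with $(y+t)^2+1=R'(y^2+1)$. Take $S=2$ and $h>1/\sqrt{R'}$, with exactly estimated variances and

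$$
(\hat\varepsilon_1,\varepsilon_1,v_1)=(y,\ y+t,\ L),\qquad (\hat\varepsilon_2,\varepsilon_2,v_2)=(h(y+t),\ hy,\ h^2L).
$$

These profiles satisfy (3). Since $\hat q_2/\hat q_1=h^2R'>1$, every minimizer of $\hat J$ has $i(\widehat{\mathbf n})=1$. Its true ratio is at least $q_1/q_2=R'/h^2$, which tends to $(R')^2$ as $h\downarrow1/\sqrt{R'}$.

Finally, strict concavity of $\operatorname{arsinh}$ on $[0,\infty)$ gives

$$
2\log R'=4\operatorname{arsinh}(t/2)>2\operatorname{arsinh}t=\log R(t,0). \qquad∎
$$

### B.2 Proof of Theorem 3(II)

Put $\lambda=\log(S/\delta)\ge\log16$. Since $D=4S$, we have $\log(D/\delta)\le\frac32\lambda$.

Given distributions $G$ and $H$, write $\mathsf D=\mathrm{KL}(G\|H)+\mathrm{KL}(H\|G)$. Let $P_j$ be the law of the pilot and the rule's randomness when source 2 follows $G$ at $(j,1)$ and $H$ at every other $(s,1)$. Let $P_0$ use $H$ at every $(s,1)$.

Suppose that $P_j(i(\widehat{\mathbf n})=j)\ge1-\delta$ for all $j$. Choose $j$ with $p'=P_0(i(\widehat{\mathbf n})=j)\le1/S$, and set $p=P_j(i(\widehat{\mathbf n})=j)$. Data processing in both directions gives

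$$
m\mathsf D\ge(p-p')\log\frac{p(1-p')}{p'(1-p)}\ge\frac12\log\frac{9S}{16\delta}\ge\frac\lambda4.
$$

Therefore, if $m\mathsf D<\lambda/4$, then some $j$ has $P_j(i(\widehat{\mathbf n})\ne j)>\delta$. On that event, (8) bounds the ratio below by $q_H/q_G$, where $q_G,q_H$ are the values of $q_s$ under $G,H$. We now choose $G$ and $H$.

*Case $L\ge\chi$.* Take $G=\mathcal N(1/\sqrt L,1)$ and $H=\mathcal N((1+h)/\sqrt L,1)$, with $h=\sqrt{L\lambda/(5m)}$. Then

$$
m\mathsf D=\frac{mh^2}L=\frac\lambda5,\qquad \frac{q_H}{q_G}=1+h+\frac{h^2}2,\qquad h^2\ge\frac\tau{15}.
$$

*Case $L<\chi$.* Put $h=\sqrt{\chi\lambda/(9m)}\le1$. Let $G$ and $H$ be symmetric on $\{-1,0,1\}$, taking a nonzero value with probabilities $p_0=1/\chi$ and $p_1=(1+h)/\chi$. Both obey the fourth-moment bound. Since $p_0\le1/3$ and $p_1\le2/3$,

$$
\mathsf D=(p_1-p_0)\log\frac{p_1(1-p_0)}{p_0(1-p_1)}\le hp_0\Big(h+\frac{hp_0}{1-p_1}\Big)\le\frac{2h^2}\chi.
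$$

Thus $m\mathsf D\le2\lambda/9<\lambda/4$. Here $q_H/q_G=1+h$ and $h^2\ge\tau/27$.

In both cases, the ratio is at least $1+(h+h^2)/2$ with $h^2\ge\tau/27$. ∎

## Appendix C: Analysis of the Allocation Problem

### C.1 Proofs of Propositions 1 and 2

*Proposition 1.* We have

$$
\|B\|^2=\sum_x\alpha_1(x)B_x^2-\sum_sd_0(s)\Big(\sum_a\pi_e(a|s)B_{s,a}\Big)^2.
$$

Since $\alpha_1(x)-d_0(s)\pi_e(a|s)^2=\alpha_3(x)$, this equals $\alpha_3(x)(B_x-\bar B)^2$ plus terms free of $B_x$. The batch replaces $B_x$ by $B_x+\lambda(\bar\varepsilon-B_x)$. It replaces $W_x$ by $(1-\lambda)^2W_x+\lambda(1-\lambda)\bar v/N_x$. Expanding in $\lambda$ proves the formula. ∎

*Proposition 2.* Take $\pi_b=\pi_e=(\frac12,\frac12)$, $f=(1,L-1)$, unit cost, budget $L$, and all variances equal to $1$. Let the source have biases $4L/(L-1)$ and $4L$ at the two actions. Then $\alpha_1=\frac12$, $\alpha_3=\frac14$, and $\frac14<J(\mathbf 0)\le\frac12$.

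The feasible allocation $(L-1,1)$ has $B=(4,4)$, so $\|B\|=0$ and $J=1/(2L)$. This proves the stated ratio.

Every annotated pair has $B_x\ge2$. Annotating only one pair therefore gives $J\ge1$. The greedy methods accept only improving single annotations, so they stop at $\mathbf 0$.

The MM surrogate at $\mathbf 0$ is $\sum_x\alpha_1(x)B_x^2+V$ [1, Proposition 2]. It equals $J(\mathbf 0)$ at $\mathbf 0$ and is at least $2$ elsewhere, so MM also stays at $\mathbf 0$. ∎

### C.2 Proof of Theorem 4

Put $h=1/\lceil9/\gamma\rceil$. For a source-count vector $z$ at pair $x$, write $B_x(z)$ and $W_x(z)$ for the resulting bias and variance. Call $z$ *admissible* if $|z|\le N_s-f_x$.

**Lemma 3 (Menus).** *Within the time bound of Theorem 4, one can construct a set $\mathcal M_x$ of admissible vectors with the following property. Every admissible $z$ has some $z'\in\mathcal M_x$ with the same total count, no greater cost, and*

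$$
|B_x(z')-B_x(z)|\le h\sqrt{W_x(z)},\qquad W_x(z')\le(1+h)W_x(z).
$$

*Proof.* If $(L+1)^K\le\Lambda$, list all admissible vectors. Otherwise $\Lambda$ is finite, so every zero-variance source is unbiased. Include $0$ and, if such a source exists, all admissible counts of the cheapest one. This covers every $z$ supported on zero-variance sources.

Now fix a source $j$ with $v_j>0$, and choose a power of two $\varsigma\in[\sqrt{v_j}/2,\sqrt{v_j}]$. For the sources with $v_k\le v_j$, define

$$
e_k=\Big\lfloor\frac{L\varepsilon_k}{h\varsigma}\Big\rfloor,\qquad u_k=\Big\lfloor\frac{Lv_k}{hv_j}\Big\rfloor.
$$

Then $|e_k|\le2L\Lambda/h+1$ and $0\le u_k\le L/h$. Give each admissible vector supported on these sources the *signature* $(|z|,\sum_kz_ke_k,\sum_kz_ku_k)$. There are $O(L^5(\Lambda+1)/h^2)$ signatures.

Signatures and costs are additive. Dynamic programming, adding one annotation at a time, therefore finds a cheapest vector for each attainable signature. Include these vectors for every $j$.

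Given a remaining $z$, let $j$ have the largest variance in its support. Let $z'$ be the stored vector with the same signature. For each of $z$ and $z'$, the rounding remainders sum to a number in $[0,L]$. Hence

$$
\Big|\sum_k(z'_k-z_k)\varepsilon_k\Big|\le h\sqrt{v_j},\qquad \Big|\sum_k(z'_k-z_k)v_k\Big|\le hv_j.
$$

Since $z_j\ge1$, we have $v_j\le(f_x+|z|)^2W_x(z)$, and both claims follow. ∎

**Lemma 4 (Centers).** *For a finite nonempty $\mathcal Y\subset\mathbb Q$, one can construct a set $\mathcal C$ of $O(|\mathcal Y|/\sqrt h)$ rationals with the following property. Every $\mathcal Y$-valued random variable $Y$ has some $\nu\in\mathcal C$ with $\mathbb E(Y-\nu)^2\le(1+h)\operatorname{Var}Y$.*

*Proof.* Let $g=\lceil2/\sqrt h\rceil$. Include $\mathcal Y$ in $\mathcal C$. For consecutive points $y<y'$ of $\mathcal Y$ and $j=0,\dots,g$, also include

$$
y+(y'-y)\frac{j^2}{2g^2}\qquad\text{and}\qquad y'-(y'-y)\frac{j^2}{2g^2}.
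$$

If $\mathbb EY\in\mathcal Y$, take $\nu=\mathbb EY$. Otherwise, write $\mathbb EY=y+\vartheta(y'-y)$ with $y<y'$ consecutive. By symmetry, assume $0<\vartheta\le\frac12$. Because $(Y-y)(Y-y')\ge0$, taking expectations gives

$$
\operatorname{Var}Y\ge\vartheta(1-\vartheta)(y'-y)^2.
$$

For $j=\lfloor g\sqrt{2\vartheta}\rfloor$, we have $0\le\vartheta-j^2/(2g^2)\le\sqrt{2\vartheta}/g$. The corresponding center satisfies

$$
(\nu-\mathbb EY)^2\le\frac{2\vartheta}{g^2}(y'-y)^2\le\frac4{g^2}\operatorname{Var}Y\le h\operatorname{Var}Y.
$$

The claim follows from $\mathbb E(Y-\nu)^2=\operatorname{Var}Y+(\nu-\mathbb EY)^2$. ∎

**Step 1: Restrict to the menus.** Replace each $\mathbf n^\star_x$ by its representative from Lemma 3. The resulting allocation $\mathbf n'$ is feasible.

Put $b=\|B(\mathbf n^\star)\|$ and $w=\sqrt{V(\mathbf n^\star)}$. The second bound of Lemma 1 gives $\|B(\mathbf n')-B(\mathbf n^\star)\|\le\sqrt2\,hw$. Therefore

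$$
J(\mathbf n')\le(b+\sqrt2\,hw)^2+(1+h)w^2\le(1+5h)J^\star.
$$

**Step 2: Encode allocations as paths.** Apply Lemma 4 to $\mathcal Y_s=\{\rho_{s,a}B_{s,a}(z):a\in\mathcal A,\ z\in\mathcal M_{s,a}\}$ to obtain $\mathcal C_s$. For $x=(s,a)$, define

$$
\phi_{x,\nu}(z)=d_0(s)\pi_b(a|s)\big(\rho_xB_x(z)-\nu\big)^2+\alpha_3(x)W_x(z)\ge0.
$$

For any choice of menu entries, $\sum_a\phi_{(s,a),\nu}$ is at least the contribution of context $s$ to $J$. For some $\nu\in\mathcal C_s$, it is at most $1+h$ times that contribution.

Number the contexts and actions. Build an acyclic graph with junctions $o_0,\dots,o_{|\mathcal S|}$ and nodes $(s,\nu,a,i)$, where $\nu\in\mathcal C_s$, $0\le a\le|\mathcal A|$, and $0\le i\le N_s$. Its arcs are as follows.

- From $o_{s-1}$ to each $(s,\nu,0,0)$, and from each $(s,\nu,|\mathcal A|,i)$ to $o_s$, there is an arc of zero length and cost.
- For $z\in\mathcal M_{s,a}$ with $i+|z|\le N_s$, there is an arc from $(s,\nu,a-1,i)$ to $(s,\nu,a,i+|z|)$. It has length $\phi_{(s,a),\nu}(z)$ and cost $\sum_kc_kz_k$.

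Every path from $o_0$ to $o_{|\mathcal S|}$ of cost at most $\kappa$ encodes a feasible allocation whose objective is at most the path's length. Let $\Pi$ be a shortest such path. Encoding $\mathbf n'$ with its best centers shows that $\Pi$ has length at most $(1+h)(1+5h)J^\star$.

**Step 3: Find a short path within budget.** Each path has at most $P=|\mathcal S||\mathcal A|$ arcs of nonzero length. For each arc length $T$, delete all arcs longer than $T$ and proceed as follows.

- If $T=0$, keep a cheapest path, provided it is within budget.
- If $T>0$, round the lengths down to multiples of $hT/P$. There are at most $P^2/h+1$ rounded totals. Dynamic programming finds a cheapest path to each node for each total. Keep a path from $o_0$ to $o_{|\mathcal S|}$ of smallest rounded total among those of cost at most $\kappa$.

Return the shortest path kept.

When $T$ is the largest arc length on $\Pi$, the path kept exceeds $\Pi$ in length by at most $hT$. This is at most $h$ times the length of $\Pi$. Since $h\le1/9$,

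$$
J(\widehat{\mathbf n})\le(1+h)^2(1+5h)J^\star\le(1+9h)J^\star\le(1+\gamma)J^\star.
$$

Costs and counts are never rounded, so $\widehat{\mathbf n}\in\mathcal F$. The menus, centers, graph, and tables have size polynomial in the stated parameters, and all numbers have polynomial bit length. ∎

### C.3 Proof of Theorem 5

We reduce from Subset Sum [15]: given positive integers $a_1,\dots,a_n,T$, decide whether some subset of the $a_i$ sums to $T$.

Put $L=n+1$ and $H=L(T+\sum_ia_i)+1$. Use one context with $\pi_b=(\frac12,\frac12)$, $\pi_e=(1,0)$, $f=(0,L)$, unit costs, and budget $L$. Create $2n+1$ sources with a common variance $v>0$ and the following biases at the first action:

$$
\varepsilon_{i,0}=H^i,\qquad \varepsilon_{i,1}=H^i+a_i\quad(1\le i\le n),\qquad \varepsilon_\ast=-T-\sum_{i=1}^nH^i.
$$

Set the default bias to $v+1$. Only the count vector $z$ at the first action affects $J$. For $z\ne0$, we have $J=B^2+v/|z|$, where

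$$
|z|B=\Big(\sum_iz_{i,1}a_i-z_\ast T\Big)+\sum_{i=1}^n(z_{i,0}+z_{i,1}-z_\ast)H^i.
$$

Each parenthesized coefficient is an integer of magnitude less than $H$. Reducing successively modulo $H$ shows that $B=0$ exactly when all of them vanish.

In that case $|z|=(n+1)z_\ast$, which forces $z_\ast=1$. Then $z_{i,0}+z_{i,1}=1$ for every $i$, and $\{i:z_{i,1}=1\}$ solves the Subset Sum instance. Conversely, a solution gives a vector with $|z|=L$ and $B=0$. Any nonzero $B$ has magnitude at least $1/L$, and $z=0$ gives $J=(v+1)^2$. Hence

$$
J^\star=\frac vL\ \text{ on yes-instances},\qquad J^\star\ge\frac vL+\frac1{L^2}\ \text{ on no-instances}.
$$

Taking $v=\max_k\varepsilon_k^2$ makes $\Lambda\le1$ and proves (I). Taking $v=1/(\varrho L)$ for an integer $\varrho\ge1$ separates the two cases by a factor of at least $1+\varrho$, which proves (II). ∎
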